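# Counting Substructures with Equivariant Pooling at Almost Linear Cost: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Graph Neural Networks (GNNs) count substructures on $k$ vertices at cost $n^k$. Recursive neighborhood pooling lowers this cost to almost linear when all degrees are small, but one vertex of large degree can erase the gain. We ask on which graphs almost linear cost is possible for a deterministic, permutation-equivariant network. First, we prove that on every monadically stable class, recursive pooling of bounded depth and cost $n^{1+o(1)}$ separates all attributed graphs that a given higher-order GNN separates. These classes include all nowhere dense classes and many dense ones. Second, on nowhere dense classes the network can also be built in almost linear time. Third, we prove an unconditional $n^{\Omega(k)}$ lower bound for networks of any width and depth. Together, the bounds settle the question for every class closed under subgraphs, and for every hereditary class that excludes a half graph.

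## 1 Introduction

Many targets in graph learning depend on how often small patterns occur. Message passing GNNs cannot count even triangles [2]. Higher-order GNNs [3, 4] count all patterns on $k$ vertices, but they keep a state for every $k$-tuple.

Tahmasebi, Lim and Jegelka [1] asked whether counting is possible at an intermediate cost. Their Recursive Neighborhood Pooling (RNP) takes the neighborhood of each vertex, deletes the center, marks its neighbors, and recurses. It needs no vertex identifiers, and its cost is $n^{1+o(1)}$ when the maximum degree is $n^{o(1)}$. They also point to hardness results for graphs of bounded average degree. This leaves open everything between the two regimes, including trees and planar graphs. On a star, RNP with $\tau$ levels and radii at least two already sends $\Theta(n^{\tau+1})$ messages.

Sequential algorithms count patterns quickly on much larger classes [6, 8]. However, they order vertices and break ties, which an equivariant network cannot do. This restriction can have a polynomial price (Proposition 1). Moreover, a higher-order GNN sees more than finitely many pattern counts, since it applies nonlinear maps between its aggregations.

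We show that equivariance and the full separation power can be kept at almost linear cost. Two changes to RNP suffice. Neighborhoods that are almost equal are merged before recursing, and deleting the center is replaced by a canonically chosen *flip*, which complements the edges between a few vertex sets. Our contributions are as follows.

- On every monadically stable class, we construct recursive pooling networks of cost $n^{1+o(1)}$ that are at least as expressive as any given GNN of fixed order and depth (Theorems 1 and 2).
- On nowhere dense classes, we build such networks in time $O(n^{1+\varepsilon})$. Their cost is $O(n)$ on classes of bounded expansion, such as planar graphs (Theorem 3).
- We prove an unconditional converse (Theorem 4). For a class closed under subgraphs, counting $k$-vertex patterns costs $n^{1+o(1)}$ if the class is nowhere dense, and $n^{\Omega(k)}$ otherwise.

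## 2 Background

**Graphs.** Input graphs are finite and simple, and their vertices carry attributes from a countable set. A class $\mathcal C$ consists of unattributed graphs, and we allow all attributes on its members. We write $G(u,v)\in\{0,1\}$ for adjacency, $G[X]$ for an induced subgraph, and $B_r^G(v)$ for the ball of radius $r$ around $v$. For an attributed pattern $P$, the number of its induced copies is $C(G;P)$.

**Pooling networks.** We use one model for both upper and lower bounds.

**Definition 1.** A *pooling network* on $\mathcal C$ assigns to each unattributed $G\in\mathcal C$ a finite directed acyclic graph $\mathcal N(G)$ with one sink. Its nodes, called *units*, carry labels, and each source is attached to a vertex of $G$. We require *equivariance*: every isomorphism $\pi:G\to G'$ extends to a label-preserving isomorphism $\mathcal N(G)\to\mathcal N(G')$ that takes sources attached to $v$ to sources attached to $\pi(v)$.

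Given attributes, the *state* of a source is its label together with the attribute of its vertex. The state of any other unit is its label together with the multiset of states of its inputs. The *output* is the state of the sink.

The *cost* is the number of units and arcs. The network is *recursive* if every $\mathcal N(G)$ is a tree. It *determines* a function $f$ if attributed graphs with equal outputs have equal values of $f$. This is the notion of counting used in [1]. Learned aggregations compute functions of these states, and injective aggregations lose nothing. Message passing, higher-order GNNs, RNP, and subgraph GNNs whose selection rule depends only on the unattributed graph all fit Definition 1.

**Higher-order GNNs.** Write $G\equiv_q G'$ if two attributed graphs satisfy the same sentences of quantifier rank $q$ in first-order logic with counting quantifiers. A $k$-th order GNN with a fixed number of layers is invariant under $\equiv_q$ for some $q$, and so is RNP with fixed parameters. Indeed, each of their boundedly many nested aggregations ranges over a first-order definable set of tuples. Grohe [5] proved that $G\equiv_qG'$ if and only if every attributed graph of treedepth at most $q$ has equally many homomorphisms to $G$ and to $G'$. In particular, the $\equiv_q$-class determines all induced and non-induced counts of patterns on at most $q$ vertices.

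**Flips.** A *$k$-flip* is given by a map $c:V(G)\to[k]$ and a symmetric matrix $M\in\{0,1\}^{k\times k}$. It produces the graph
$$H(u,v)=G(u,v)+M(c(u),c(v))\pmod 2,$$
which we also call a $k$-flip of $G$. We keep any loops that arise; they do not affect distances. Isolating a vertex $z$ is a 3-flip, whose classes are $\{z\}$, the neighbors of $z$, and the rest.

**Graph classes.** A class is *nowhere dense* if, for every $h$, the $h$-subdivision of some clique is a subgraph of none of its members. A *ladder* of order $t$ in a binary relation consists of $a_1,\dots,a_t$ and $b_1,\dots,b_t$ such that $a_i$ is related to $b_j$ exactly when $i\le j$. A class is *edge-stable*, or *excludes a half graph*, if the ladders in its adjacency relations have bounded order. It is *monadically stable* if this holds for every relation defined by a first-order formula $\varphi(\bar x,\bar y)$, where the formula may use arbitrary additional vertex colors [17]. A class is *hereditary* if it is closed under induced subgraphs.

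Nowhere dense classes are monadically stable [18]. Monadic stability is preserved by taking induced subgraphs, $k$-flips and $r$-th powers, for fixed $k$ and $r$. Thus it also covers dense classes, such as the squares of planar graphs.

## 3 Other Related Works

**Efficient expressive GNNs.** Local relational pooling [2] and RNP [1] owe their efficiency to small neighborhoods. PlanE [25] is complete on planar graphs and uses decompositions specific to them.

**Algorithms on sparse and stable classes.** On nowhere dense classes, first-order model checking and counting take almost linear time [7, 8, 26]. Model checking is fixed-parameter tractable on monadically stable classes [10]. The idea of alternating neighborhood covers with deletions or flips comes from these algorithms [7, 9, 10] and from the flipper game [12]. Their covers are built from vertex orders or by rounding, and are not isomorphism-invariant. Canonical strategies for the splitter and flipper games were found in [13]. Our new ingredients are invariant covers of almost linear total size, and a flipping rule that terminates on vertex sets without a distinguished center. Further credits accompany the lemmas.

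**Symmetric circuits.** Our lower bound adapts the support method for symmetric circuits [21, 22] and the construction of Cai, Fürer and Immerman [23].

## 4 Flip–Cover Pooling

RNP is expensive on a star because it encodes nearly the same neighborhood $n$ times. We let vertices share this work.

**Definition 2.** An *$r$-cover* of a graph $H$ on $X$ is an indexed family of nonempty *clusters* $Y_i\subseteq X$ with weights $\omega_i:X\to[0,1]$, such that for every $x\in X$,
$$\sum_i\omega_i(x)=1,\qquad\text{and}\qquad \omega_i(x)>0\ \Longrightarrow\ B_r^H(x)\subseteq Y_i .$$
Its *total size* is $\sum_i|Y_i|$.

A *flip–cover tree* of radius $r$ is built from the root down, and states flow from the leaves up. Each *arena unit* has a set $X\subseteq V(G)$ whose vertices carry lists of *marks*. At the root, $X=V(G)$ and the lists are empty.

1. **Base case.** If $|X|<8$, the unit has one child for each ordering of $X$, labeled by the adjacency matrix of $G[X]$ in that order. Below this child is one source for each $x\in X$, labeled by its position and its marks.
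2. **Flip.** Otherwise, choose a nonempty family of flips $(c,M)$ of $G[X]$. The arena unit has one *flip unit* for each of them, labeled by $M$.
3. **Cover.** For each flip unit, choose an $r$-cover $(Y_i,\omega_i)$ of the flipped graph. The flip unit has one arena child for each $Y_i$. In that child, the pair $(c(x),\omega_i(x))$ is appended to the marks of $x$.

Labels also record the kind of each unit. We call a choice *invariant* if it commutes with isomorphisms. If all choices are invariant and ignore the attributes, the trees form a recursive pooling network.

## 5 Expressive Power of Flip–Cover Pooling

### 5.1 Counting Substructures and Simulating Higher-Order GNNs

The expressive power does not depend on how flips and covers are chosen.

**Theorem 1.** *The output of a finite flip–cover tree of radius $2^q$ determines the $\equiv_q$-class of the attributed input graph. Suppose also that the depth and the number of classes per flip are bounded. Then, for each fixed pattern on at most $q$ vertices, its induced and non-induced counts can be computed along the tree with states of bounded dimension, using a number of arithmetic operations linear in the cost.*

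We prove this in Appendix A. The difficulty is to make invariant choices that keep the tree small.

### 5.2 Computational Complexity

The next theorem is our main result.

**Theorem 2.** *Let $\mathcal C$ be monadically stable and let $r\ge1$. There is a recursive pooling network on $\mathcal C$ consisting of flip–cover trees of radius $r$, with bounded depth, a bounded number of classes per flip, and cost $n^{1+o(1)}$. The trees can be constructed in polynomial time.*

To obtain a cover, we link two vertices if their balls are almost equal, and form one cluster per connected component. Stability prevents a chain of almost equal balls from drifting far. To obtain flips, we take majority votes among flips that make all balls light with respect to earlier arenas. Stability leaves only boundedly many outcomes, and it also forces the recursion to stop. The details are in Appendix B.

The tree is built once per graph and serves all attributes and all network parameters. In Theorem 2, the exponent of the construction time may depend on $\mathcal C$ and $r$. For sparse classes, this dependence disappears (Appendix C).

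**Theorem 3.** *If $\mathcal C$ is nowhere dense, the network in Theorem 2 can be chosen so that every nontrivial flip isolates one vertex, and the trees can be constructed in time $O(n^{1+\varepsilon})$ for every $\varepsilon>0$. If $\mathcal C$ has bounded expansion, the cost is $O(n)$.*

## 6 An Unconditional Lower Bound

The information-theoretic bound in [1] weakens as each encoding is allowed more values. The following bound uses equivariance instead, and places no limit on the states or the depth.

**Theorem 4.** *Suppose that $\mathcal C$ is*

*(a) closed under subgraphs and not nowhere dense, or*

*(b) hereditary and edge-stable, but not monadically stable.*

*Then there is $\alpha>0$ with the following property. For every sufficiently large $k$, there is an attributed pattern $P$ on at most $k$ vertices such that every pooling network determining $C(\cdot\,;P)$ on $\mathcal C$ has at least $n^{\alpha k}$ units on infinitely many graphs of $\mathcal C$.*

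The proof is in Appendix D. Combining the theorems gives the dichotomy.

**Corollary 1.** *Let $\mathcal C$ be closed under subgraphs, or hereditary and edge-stable. Exactly one of the following holds.*

1. *For every $q$, a recursive pooling network of bounded depth and cost $n^{1+o(1)}$ determines the $\equiv_q$-class on $\mathcal C$.*
2. *Counting attributed patterns on $k$ vertices requires pooling networks of cost $n^{\Omega(k)}$ on $\mathcal C$.*

*For classes closed under subgraphs, the first case holds exactly when $\mathcal C$ is nowhere dense. For hereditary edge-stable classes, it holds exactly when $\mathcal C$ is monadically stable.*

Without stability, equivariance can be costly even for easy counts. For a prime $n\ge5$, let $G_n$ be the graph on $\mathbb Z_n$ that joins distinct vertices at cyclic distance at most $n/4$. Once a starting vertex is chosen, prefix sums count the red–blue edges of any coloring of $G_n$ in linear time.

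**Proposition 1.** *Every recursive pooling network that determines the number of red–blue edges of $G_n$ has cost at least $n^{3/2}/2$.*

## 7 Conclusion

Recursive pooling does not need small degrees. With shared neighborhoods and canonical flips, it reaches the separation power of fixed-depth higher-order GNNs at almost linear cost on every monadically stable class. Among hereditary edge-stable classes, no pooling network does so on any other class.

The results are asymptotic, and the constants in our proofs are far too large for direct use. Two questions remain open: whether the construction time in Theorem 2 can have a fixed exponent, and where the boundary lies for classes that contain all half graphs.

## Appendix A. Proof of Theorem 1

For a simple graph $F$, a graph $K$ that may have loops, and weights $a_u:V(K)\to\mathbb R$ for $u\in V(F)$, put
$$\hom(F,K;a)=\sum_{\phi:V(F)\to V(K)}\ \prod_{uv\in E(F)}K(\phi(u),\phi(v))\prod_{u\in V(F)}a_u(\phi(u)).$$

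**Claim 1.** *Let $F$ have treedepth at most $q$, and let each $a_u$ be a given function of a vertex's attribute and marks. Then $\hom(F,G[X];a)$ is a function of the state of the arena unit $X$. This function does not depend on $G$.*

*Proof.* We use induction on the height. In the base case, the state gives $G[X]$ with its attributes and marks, up to isomorphism.

Otherwise, consider any flip child $(c,M)$, with flipped graph $H$. Over the reals,
$$G(x,y)=M(c(x),c(y))+\bigl(1-2M(c(x),c(y))\bigr)H(x,y).\tag{1}$$
Substitute (1) for every edge of $F$, and split the sum according to $\gamma=c\circ\phi$. This writes $\hom(F,G[X];a)$ as a linear combination of the numbers $\hom(F',H;b)$, where $F'$ is a spanning subgraph of $F$ and $b_u=a_u\cdot\mathbf 1[c=\gamma(u)]$. The coefficients depend only on $M,F,F',\gamma$.

These numbers factor over components, so assume that $F'$ is connected. It has treedepth at most $q$, and hence diameter less than $2^q$. Fix $u_0\in V(F')$. A homomorphism sending $u_0$ to $x$ has its image in $B^H_{2^q}(x)$. Definition 2 therefore gives
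$$\hom(F',H;b)=\sum_i\hom(F',H[Y_i];b^{i}),\tag{2}$$
where $b^i$ is obtained by multiplying $b_{u_0}$ by $\omega_i$.

Identity (1) also holds with $G$ and $H$ exchanged. So each summand of (2) is the same linear combination of numbers $\hom(F'',G[Y_i];b')$, where $F''\subseteq F'$ and the weights $b'$ are functions of the attributes and the extended marks. By induction, each summand is the same function of the state of $Y_i$. The state of the flip unit contains $M$ and the multiset of these states, which proves the claim. ∎

At the root, take the $a_u$ to be indicators of attributes. Grohe's theorem then gives the first assertion.

For the second assertion, a pattern count is a fixed linear combination of such homomorphism counts with $|V(F)|\le q$. Unroll the proof of Claim 1. As the depth and the flips are bounded, only boundedly many numbers are requested from each unit. A flip unit obtains them from sums over its children and polynomials depending on $M$. An arena unit takes the mean over its flip children, which all return the same values. The base case takes constant time. ∎

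## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

In this appendix, *bounded* means bounded in terms of $\mathcal C$ and $r$. Sets or relations on the graphs of $\mathcal C$ are *uniformly definable* if each is defined by one of finitely many fixed formulas, with vertices as parameters. By monadic stability and the pigeonhole principle, membership of tuples in uniformly definable relations has bounded ladders.

We use four known results.

**Fact 1** [10]. *If $\mathcal C$ is monadically stable and $\varepsilon>0$, then for $G\in\mathcal C$ and nonempty $A\subseteq V(G)$, there are $O_{\mathcal C,\varepsilon}(|A|^{1+\varepsilon})$ distinct sets $B_1^G(v)\cap A$.*

**Fact 2** [14]. *Let $\mathcal C$ be monadically stable, $\rho\ge1$ and $\delta>0$. There is $k$ such that, for every $G\in\mathcal C$ and every probability measure $\mu$ on $V(G)$ with all point masses at most $\delta$, some $k$-flip $H$ of $G$ satisfies $\mu(B_\rho^H(v))\le\delta$ for all $v$.*

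For the other two, let $\mathcal D$ be a family of subsets of a finite set $A$, and suppose that membership has no ladder of order $t$. Every nonempty $Y\subseteq A$ has *rank* at least $0$. It has rank at least $j+1$ if, for some $D\in\mathcal D$, both $Y\cap D$ and $Y\setminus D$ have rank at least $j$.

**Fact 3** [19, Lemma 6.7.9]. *The rank of $A$ is at most some $d=d(t)$.*

**Fact 4** [27]. *There is $p=p(t)$ such that, for every probability measure on $A$, some sequence of $p$ points of its support has the following property: the frequency of each $D\in\mathcal D$ in the sequence is within $1/4$ of its measure.*

Fact 4 applies because the VC dimension is less than $t$. We also need the good-set argument of [20].

**Lemma 1.** *Let $1=\eta_0\ge\dots\ge\eta_{d+1}>0$. There are $i\le d$ and a set $Y$, the intersection of $i$ members of $\mathcal D$ or their complements, such that $|Y|\ge\eta_i|A|$ and*
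$$\min(|Y\cap D|,|Y\setminus D|)<\eta_{i+1}|A|\qquad\text{for all }D\in\mathcal D.$$

*Proof.* Start with $Y=A$ and $i=0$. If some $D$ violates the inequality, one of the two parts has smaller rank than $Y$. Pass to that part and increase $i$. This happens at most $d$ times. ∎

### B.2 Invariant covers

The first half of the next proof is a quantitative form of the near-twin argument of [16]. The second half uses the spanning trees of [28], which also underlie the covers of [10]. Here the spanning tree appears only in the analysis, so it need not be invariant.

**Lemma 2.** *Fix $\kappa$. Every $N$-vertex induced subgraph $H$ of a $\kappa$-flip of a graph in $\mathcal C$ has an invariantly defined $r$-cover of total size $O(N^{1+\varepsilon})$, for every $\varepsilon>0$, in which each cluster lies in a ball of radius $3r$.*

*Proof.* Write $B_x=B_r^H(x)$. The relation $y\in B_x$ has no ladder of some order $t=t(\mathcal C,\kappa,r)$. Put $\eta=(2t)^{-t}$. For each power of two $s$, let $V_s=\{x:s\le|B_x|<2s\}$. Link $x,y\in V_s$ if $|B_x\triangle B_y|\le\eta s$. For each connected component $Q$ of the links, define
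$$Y_Q=\bigcup_{x\in Q}B_x,\qquad\omega_Q=\mathbf 1_Q .$$
This is an invariant $r$-cover.

*Radius.* It suffices to show that any two balls from one component intersect. Suppose that $A_0,\dots,A_m$ are the balls along a path of links in $V_s$, and that $A_0\cap A_m=\emptyset$. Put $i_1=m$ and $W_1=A_m$. Given $W_j\subseteq A_{i_j}$, let $i_{j+1}$ be the least $i$ with $|A_i\cap W_j|\ge|W_j|/(2t)$, and put $W_{j+1}=A_{i_{j+1}}\cap W_j$.

Then $0<i_{j+1}\le i_j$ and $|W_j|\ge s(2t)^{1-j}$. For $j<l\le t$ we have $i_l\le i_{j+1}$, so minimality gives
$$|A_{i_l}\cap W_j|<\frac{|W_j|}{2t}+\eta s\le\frac{|W_j|}{t}.$$
Hence some $w_j\in W_j$ lies in none of the sets $A_{i_l}$ with $j<l\le t$. By construction, it lies in all those with $l\le j$. This is a ladder of order $t$, a contradiction.

*Total size.* Assume $N\ge2$, and call $|B_x\triangle B_y|$ the weight of the pair $x,y$. Consider any $m\ge2$ vertices, and suppose that their least pairwise weight is $\Delta\ge1$. A sample of $\lceil(2N/\Delta)\ln N\rceil$ independent uniform vertices misses a given symmetric difference with probability at most $N^{-2}$. So some such sample distinguishes all $m$ balls. Fact 1, applied to the $r$-th powers of the graphs $H$, gives $m=O(N^{\varepsilon}(N/\Delta)\log N)$.

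Thus any $m\ge 2$ vertices include a pair of weight $O(N^{1+\varepsilon}\log N/m)$. Repeatedly join a lightest pair and discard one of its vertices. This produces a spanning tree of $V_s$ of weight $W=O(N^{1+\varepsilon}\log^2N)$.

Delete the tree edges of weight greater than $\eta s$. At most $1+W/(\eta s)$ subtrees remain, and each lies within one component $Q$. The union of the balls of a subtree has size at most $2s$ plus the weight of that subtree. Therefore
$$\sum_{Q\subseteq V_s}|Y_Q|\le2s+(2/\eta+1)W.$$
Summing over the $O(\log N)$ values of $s$ proves the lemma, since $\varepsilon$ was arbitrary. ∎

### B.3 Invariant flips

For $S\subseteq V(G)$, an *$S$-flip* is a flip whose classes group the vertices by their neighborhoods in $S$. We first replace arbitrary flips by $S$-flips. A related statement for bounded VC dimension appears in [15].

**Lemma 3.** *Suppose that adjacency in $G$ has no ladder of order $t$, and let $H$ be a $k$-flip of $G$. There is an $S$-flip of $G$, with $|S|$ bounded in terms of $k$ and $t$, whose edges join only vertices at distance at most $3$ in $H$.*

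*Proof.* Let $H$ be given by $(c,M)$. Call a pair *far* if its distance in $H$ exceeds $3$. Far pairs satisfy $G(u,v)=M(c(u),c(v))$. A *conflict* for $S$ consists of far pairs $(u,v)$ and $(u',v')$ with $G(u,v)\ne G(u',v')$, where $u,u'$ have the same neighbors in $S$, and so do $v,v'$.

If there is no conflict, flip those pairs of $S$-classes that contain an adjacent far pair. All far pairs are then non-adjacent, as required.

Starting from $S=\emptyset$, repeatedly add the vertices $u_i,v_i,u_i',v_i'$ of a conflict to $S$. Suppose that this continues for sufficiently many steps. By Ramsey's theorem, there is a subsequence of length $2t+3$ with two properties:

- each of the four roles has a constant value of $c$;
- for any two roles $x,y$ and $i\neq j$, the value $G(x_i,y_j)$ depends only on whether $i<j$.

The values for $i<j$ and $i>j$ must agree, since otherwise odd and even indices give a ladder of order $t$. After renumbering,
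$$G(u_1,v_2)=G(u_1,v_2')=G(u_2,v_1')=G(u_2',v_1').$$
The outer equalities hold because $u_1$ and $v_1'$ were in $S$ when the second conflict was chosen. Hence $G(u_i,v_j)=G(u_i',v_j')$, and this value is the same for all $i\ne j$.

The entries of $M$ for the primed and unprimed pairs differ. So, after possibly exchanging their names, $H(u_i,v_j)=1$ for all $i\ne j$. Then $u_1,v_2,u_3,v_1$ is a walk in $H$, although $(u_1,v_1)$ is far. The process therefore stops after a number of steps bounded in terms of $k$ and $t$. ∎

Put $R=3r$. The next lemma is a counting analogue of the Finitary Substitute Lemma of [13].

**Lemma 4.** *There is a bounded $\kappa$ with the following property. To every $G\in\mathcal C$ and every probability measure $\mu$ on $V(G)$ with point masses at most $1/8$, one can invariantly assign a nonempty family of boundedly many $\kappa$-flips. The flipped graphs are uniformly definable, and all their $R$-balls have measure at most $1/4$.*

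*Proof.* Apply Fact 2 with radius $3R$ and $\delta=1/8$, and then Lemma 3. For some bounded $s$, this shows that the following set is nonempty:
$$A=\{H: H\text{ is an }S\text{-flip of }G\text{ with }|S|\le s,\ \text{and }\mu(B_R^H(v))\le1/8\text{ for all }v\}.$$
The members of $A$ are uniformly definable. Hence Lemma 1 applies to the sets $\{H\in A:H(u,v)=1\}$, with a bounded $d$. Put
$$\kappa=2^s,\qquad L=2R+(\kappa+1)^2,\qquad \eta_{i+1}=\eta_i^2/(16L).$$
Take the least $i$ for which the conclusion of Lemma 1 holds, and consider *all* sets $Y$ that satisfy it for this $i$. For each, let $H_Y$ be the entrywise majority of its members. The set of graphs $H_Y$ is defined invariantly. On every entry, less than a $1/L$ fraction of $Y$ disagrees with $H_Y$.

*Flips.* Any $L$ entries of $H_Y$ agree with a single member of $Y$. If the matrix $G+H_Y$ modulo 2 had $\kappa+1$ distinct rows, then $\kappa(\kappa+1)$ entries would witness this. The same would then hold for a member of $Y$, which is impossible. A symmetric matrix with at most $\kappa$ distinct rows describes a $\kappa$-flip.

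*Balls.* Every path of length at most $R$ in $H_Y$ is present in at least half of the members of $Y$. Averaging over $Y$ gives $\mu(B_R^{H_Y}(v))\le2/8$.

*Definability.* By Fact 4, $H_Y$ is the majority of boundedly many members of $Y$.

*Number.* If $H_Y\ne H_{Y'}$, an entry where they differ shows that $|Y\cap Y'|<2\eta_{i+1}|A|$. Suppose that there were $m=\lceil2/\eta_i\rceil\le3/\eta_i$ distinct majorities. The union of the corresponding sets would have size at least
$$(m\eta_i-m^2\eta_{i+1})|A|\ge\Bigl(2-\frac9{16L}\Bigr)|A|>|A|,$$
which is impossible.

Finally, include all descriptions $(c,M)$ of each $H_Y$ in which the nonempty classes of $c:V(G)\to[\kappa]$ are the classes of equal rows of $G+H_Y$. There are boundedly many. ∎

### B.4 Proof of Theorem 2

**Construction.** Let $I_j\subseteq\{0,\dots,j\}$ be defined by $j+1=\sum_{i\in I_j}2^i$. Every nonempty finite set of nonnegative integers occurs as some $I_j$.

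Consider an arena $X_j$ with at least eight vertices, on the branch $V(G)=X_0\supseteq\dots\supseteq X_j$. Let $\mu_j$ be the average, over $i\in I_j$, of the uniform measures on $X_i$. Its point masses are at most $1/8$. Take the flips that Lemma 4 assigns to $(G,\mu_j)$, restrict them to $X_j$, and cover each by Lemma 2. All these choices are invariant.

Let $\mathcal D$ be the family of $R$-balls of all flips of $G$ that Lemma 4 can produce. It is uniformly definable. Along any branch there are sets $D_j\in\mathcal D$ with
$$X_{j+1}\subseteq D_j,\qquad\mu_j(D_j)\le1/4.\tag{3}$$

**Depth.** Let $p$ be the bound of Fact 4 for $\mathcal D$. The relation "all entries of the $p$-tuple $\bar x$ lie in $D$" has bounded ladders. Let $d$ be the corresponding bound of Fact 3, and put $\ell=2\cdot10^d$. Define $t_1=0$ and $t_{a+1}=2^{t_a+1}$. We show that no branch reaches an arena $X_{t_\ell}$.

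Suppose that one does. For each $a\in[\ell]$, apply Fact 4 to the uniform measure on $X_{t_a}$. This gives a tuple $\bar x_a\in X_{t_a}^{\,p}$ such that
$$|D\cap X_{t_a}|\le|X_{t_a}|/2\ \Longrightarrow\ \bar x_a\not\subseteq D\qquad(D\in\mathcal D).\tag{4}$$
Apply Lemma 1 to the sets $\{a\in[\ell]:\bar x_a\subseteq D\}$, with $\eta_i=10^{-i}$. We obtain $Y\subseteq[\ell]$ with $|Y|\ge2$ such that every $D$ divides $Y$ into two parts, one of size less than $|Y|/10$.

Let $Y'$ consist of the first $\lfloor|Y|/2\rfloor\ge|Y|/3$ elements of $Y$. Choose $j$ with $I_j=\{t_a:a\in Y'\}$.

- For $b\in Y\setminus Y'$ we have $j+1\le t_b$. By (3), $\bar x_b\subseteq X_{j+1}\subseteq D_j$.
- By (3) and Markov's inequality, at least half of the indices $a\in Y'$ satisfy the hypothesis of (4) for $D_j$. For these, $\bar x_a\not\subseteq D_j$.

So $D_j$ divides $Y$ into parts of sizes at least $|Y|/2$ and $|Y|/6$, a contradiction.

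**Cost.** Each arena has boundedly many flips. By Lemma 2, the total size of the arenas grows by a factor $O(n^\varepsilon)$ per level. The depth is bounded independently of $\varepsilon$, and the cost is linear in the total size of all arenas. Hence the cost is $n^{1+o(1)}$.

In Lemma 4, there are polynomially many $S$-flips and polynomially many candidates for $Y$. So the construction takes polynomial time. ∎

## Appendix C. Proof of Theorem 3

We may assume that $\mathcal C$ is closed under subgraphs. Given a vertex order, $z$ is *weakly $s$-reachable* from $x$ if it is the least vertex on some path of length at most $s$ from $x$ to $z$. Let $\mathrm{wcol}_s$ be the minimum, over all orders, of the largest number of vertices weakly $s$-reachable from one vertex. For fixed $s$, the $N$-vertex graphs of $\mathcal C$ have $\mathrm{wcol}_s\le N^{o(1)}$. Bounded expansion is equivalent to $\mathrm{wcol}_s=O(1)$ for every $s$ [6].

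**Covers.** We adapt the augmentations of [6] and the clusters of [7] so that ties are never broken.

Given a graph $J$, repeatedly remove all vertices whose degree is at most twice the current average. Each round removes at least half of the remaining vertices. Let $\lambda_J(y)$ be the round in which $y$ is removed. A neighbor $z$ of $y$ is an *upper neighbor* if $\lambda_J(z)\ge\lambda_J(y)$. Every vertex has at most $d(J)=4\,\mathrm{wcol}_1(J)$ upper neighbors.

For an $N$-vertex graph $H\in\mathcal C$, put $J_0=H$. Obtain $J_{i+1}$ from $J_i$ by joining, for every $y$, each neighbor of $y$ to each upper neighbor of $y$, without creating loops. We claim that
$$\mathrm{wcol}_s(J_{i+1})\le(d(J_i)+1)\,\mathrm{wcol}_{2s+1}(J_i).\tag{5}$$
Let $\beta(z)$ consist of $z$ and the vertices that have $z$ as an upper neighbor. Each vertex lies in at most $d(J_i)+1$ of these sets. For every edge $xz$ of $J_{i+1}$, the set $\beta(x)\cup\beta(z)$ contains a $J_i$-path of length at most two from $x$ to $z$. Take an optimal order for the right side of (5), and reorder the vertices $z$ by $\min\beta(z)$. If $z$ is weakly $s$-reachable from $x$ in $J_{i+1}$, then $\min\beta(z)$ is weakly $(2s+1)$-reachable from $x$ in $J_i$. This proves (5).

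Put $J=J_{2r}$ and $\lambda=\lambda_J$. By (5), $d(J)\le N^{o(1)}$. In a $J_i$-path of length at least three, one of two consecutive inner vertices has the other as an upper neighbor, so it can be bypassed in $J_{i+1}$. Thus every $H$-path of length at most $2r$ shortens to a $J$-path of length at most two, with the same ends, on a subset of its vertices.

Let $Y_w$ be the set of vertices reached from $w$ by $H$-paths of length at most $2r$ on which $\lambda$ never exceeds $\lambda(w)$. If $w$ maximizes $\lambda$ on $B_r^H(x)$, then $B_r^H(x)\subseteq Y_w$. Divide the weight of $x$ equally among these maximizers. This gives an invariant $r$-cover, and each $H[Y_w]$ has radius at most $2r$.

If $v\in Y_w$, there is a vertex $y$ such that $v$ is $y$ or a $J$-neighbor of $y$, and $w$ is $y$ or an upper neighbor of $y$. Therefore
$$\sum_w|Y_w|\le\sum_y(\deg_J(y)+1)(d(J)+1)\le N^{1+o(1)}.$$
For bounded expansion, this is $O(N)$.

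The graphs $J_i$ are computed directly in time $N^{1+o(1)}$. With adjacency lists sorted by $\lambda$, a breadth-first search finds $Y_w$ in time linear in the size of $H[Y_w]$. These searches, together with $r$ rounds of propagating maxima of $\lambda$, also give the weights.

**Flips.** Define a parameter $\sigma$ as follows. The empty graph has $\sigma=0$. A graph $K$ has $\sigma(K)\le j+1$ if every $2r$-ball $B$ of $K$ contains a vertex $z$ with $\sigma(K[B]-z)\le j$. This is the length of the splitter game. It is monotone under induced subgraphs and bounded on $\mathcal C$ [7].

For a nonempty graph $K$ of radius at most $2r$, the set
$$Z(K)=\{z:\sigma(K-z)<\sigma(K)\}$$
is nonempty and invariant. It also has bounded size, a phenomenon due to [13]. We include a short proof.

We show by induction that every graph $K$ with $\sigma(K)\ge j$ has an induced subgraph with $\sigma\ge j$ whose size is bounded in terms of $j$ and $r$. Call it a *witness*. For $j=1$, take one vertex. If $\sigma(K)\ge j+1\ge 2$, some ball $B$ has $\sigma(K[B]-z)\ge j$ for all $z\in B$. Take a witness $U\subseteq B$ for $j$, and for each $z\in U$ a witness in $B\setminus\{z\}$. Add shortest paths from all these vertices to the center of $B$. The resulting graph is a single ball, and deleting any vertex leaves a witness for $j$. So it is a witness for $j+1$. Finally, $Z(K)$ is contained in every witness for $\sigma(K)$.

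**The tree.** Use the trivial flip at the root. At any other arena $X$ with at least eight vertices, use the flips that isolate one vertex $z\in Z(G[X])$. Always use the covers above. Each child is either $\{z\}$ or induces a graph of radius at most $2r$ with smaller $\sigma$. Hence the depth is bounded, and the cost bounds follow as in Appendix B.4.

Since $\sigma$ is bounded, membership in $Z$ is first-order definable. A fixed first-order sentence can be tested in time $O(N^{1+\varepsilon})$ on colored graphs from $\mathcal C$ [7]. As $Z$ has bounded size, binary search finds it with $O(\log N)$ such tests. Summing over all arenas gives the running time. ∎

## Appendix D. Proof of Theorem 4

**Symmetric graphs in the class.** The *star $h$-crossing* of order $m$ has roots $a_1,\dots,a_m,b_1,\dots,b_m$. Each $a_i$ is joined to each $b_j$ through its own path $\Pi_{ij}$ on $h$ new vertices. The *clique $h$-crossing* is obtained by turning the neighborhood of each root into a clique. Both graphs have $h+2$ layers: the two sets of roots and the $h$ positions along the paths. A *flipped crossing* is a flip whose classes are the layers, with loops removed.

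In case (b), there is $h\ge1$ such that $\mathcal C$ contains flipped star or clique $h$-crossings of all orders [10, 11]. By the pigeonhole principle and heredity, we may fix the kind of crossing and the flip matrix. In case (a), $\mathcal C$ contains all star $h$-crossings for some $h\ge1$, by the definition of nowhere denseness.

Let $G_m\in\mathcal C$ be this crossing of order $m$. It has $n=hm^2+2m$ vertices, and $\Gamma=\mathrm{Alt}_m\times\mathrm{Alt}_m$ acts on it by automorphisms.

**The pattern.** Let $J$ be a connected cubic bipartite graph of treewidth $w$. For $u\in V(J)$, let $A_u\cong\mathbb F_2^2$ be the group of even-weight vectors indexed by the three edges at $u$. For $T\subseteq E(J)$, let $K_T$ have the vertices $(u,\xi)$ with $\xi\in A_u$, where $u$ is called the *color*. For each edge $e=uv$, join $(u,\xi)$ to $(v,\zeta)$ when $\xi_e+\zeta_e=\mathbf 1[e\in T]$.

The zero vectors give a color-preserving copy of $J$ in $K_\emptyset$. There is no such copy in $K_{\{e\}}$, because summing the equations over all edges would give $0=1$.

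For large $m$, identify the two sides of $K_T$ with subsets of the two index sets $[m]$. Put attributes on $G_m$ as follows.

- A root that represents a vertex of $K_T$ receives its color.
- If $ij$ is an edge of $K_T$, the $l$-th vertex of $\Pi_{ij}$ receives $l$ and the colors of $i$ and $j$.
- All other vertices are blank.

Call this attribution $x_T$. Encode $J$ itself in the same way, and let $P$ be the attributed graph induced by the nonblank vertices. It has $|V(J)|+h|E(J)|$ vertices.

Nonblank attributes determine layers, so the flip can be undone when comparing subgraphs with $P$. It follows that the induced copies of $P$ under $x_T$ correspond exactly to the color-preserving copies of $J$ in $K_T$. A network that counts $P$ must therefore distinguish $x_\emptyset$ from every $x_{\{e\}}$.

**Terms.** The *term* of a source is its label together with its vertex. The term of any other unit is its label together with the multiset of terms of its inputs. A state is obtained by substituting attributes for vertices in a term. By equivariance, $\Gamma$ permutes the terms of $\mathcal N(G_m)$ by renaming vertices, and it fixes the term of the sink.

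Put $s=\lfloor w/2\rfloor+1$, and suppose that there are fewer than $\binom ms$ units. For fixed $s$ and large $m$, a subgroup of $\mathrm{Alt}_m$ of index less than $\binom ms$ contains the pointwise stabilizer of a set of fewer than $s$ points [24, Theorem 5.2A]. We apply this to the stabilizer of a term in each factor of $\Gamma$.

The group $A_u$ translates the four indices of color $u$. These permutations are even, so $A_u\le\Gamma$. Define
$$\mathrm{dep}(\theta)=\{u\in V(J):A_u\text{ does not fix the term }\theta\}.$$
Then $|\mathrm{dep}(\theta)|\le2(s-1)\le w$. The groups $A_u$ generate an abelian group, so applying them to a term does not change its set $\mathrm{dep}$.

By [29], $J$ has a *bramble* of order $w+1$. This is a family of connected vertex sets, any two of which intersect or are joined by an edge, such that no $w$ vertices meet all of them.

**Claim 2.** *If a bramble set $Q$ avoids $\mathrm{dep}(\theta)$ and the edge $e$ has an end in $Q$, then $\theta$ has the same state under $x_\emptyset$ and $x_{\{e\}}$.*

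*Proof.* We use induction on terms. A source has different states only if its vertex lies on a path $\Pi_{ij}$ whose colors are the ends of $e$. Both ends would then belong to $\mathrm{dep}(\theta)$, which is excluded.

For any other term, group the inputs by their sets $\mathrm{dep}$. Fix the group with set $S$. Choose a bramble set $Q'$ avoiding $S$, and an edge $e'$ that meets both $Q$ and $Q'$.

As $Q$ is connected, there is a sequence of edges from $e$ to $e'$ in which consecutive edges share a vertex of $Q$. At each shared vertex, translate by the indicator vector of the two consecutive edges. The product of these translations lies in $\prod_{u\in Q}A_u$ and carries $x_{\{e\}}$ to $x_{\{e'\}}$. It fixes $\theta$, so it permutes the chosen group of inputs and preserves multiplicities.

This group therefore has the same multiset of states under $x_{\{e\}}$ and $x_{\{e'\}}$. By induction, applied with $Q'$, each of its members has the same state under $x_{\{e'\}}$ and $x_\emptyset$. This holds for every group, which proves the claim. ∎

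The sink has $\mathrm{dep}=\emptyset$, so by Claim 2 the network does not count $P$. Hence a counting network needs at least $\binom ms=\Omega(n^{w/4})$ units on $G_m$, for all large $m$.

Finally, take $J$ to be a cubic bipartite expander on $\Theta(k/h)$ vertices, small enough that $P$ has at most $k$ vertices. Its treewidth is $\Omega(k/h)$, which proves the theorem. ∎

## Appendix E. Proof of Proposition 1

Rotations act on terms as in Appendix D. Since $n$ is prime, every term is fixed or has an orbit of size $n$. The term of the sink is fixed, and no term of a source is.

Consider the units whose terms are not fixed, but all of whose proper ancestors have fixed terms. Their subtrees are disjoint, and the set of their terms is closed under rotation. Choose one term from each orbit, and let $T\subseteq\mathbb Z_n$ be the set of vertices occurring in the chosen terms. The tree has at least $n|T|$ sources.

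Suppose that $|T|<\sqrt n/2$, so that $|T-T|<n/4$. Then the vertex $0$ has a neighbor $y$ and a non-neighbor $y'\ne0$, both outside $T-T$. Color $0$ red, color one of $y,y'$ blue, and leave all other vertices blank. The two colorings have different numbers of red–blue edges.

In either coloring, no translate of $T$ contains both colored vertices. Among the $n$ translates, each position of $T$ is red once and blue once, and the remaining translates are blank. Thus every chosen orbit has the same multiset of states under both colorings.

Among the inputs of a fixed term, all members of an orbit have the same multiplicity. Induction towards the sink now shows that the two outputs are equal, a contradiction. Hence $|T|\ge\sqrt n/2$, and the cost is at least $n^{3/2}/2$. ∎
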